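# The Algebraic Cost of Sampling a Core Hakaru Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic disintegration produces an exact posterior term in which the observed value is a free variable. The term says what to sample, but not how hard sampling must be. We determine that cost for every core Hakaru term with real parameters and a tuple of real results, wherever its mass is finite and nonzero, up to factors independent of the parameter values. We count the expected steps of a computation tree that uses real constants, uniform draws, comparisons, arithmetic, and roots of polynomials of a fixed, sufficiently large degree. The optimal cost is of the order of one plus an entropy: that of the floating-point exponent of a polynomial in the sample, maximized over polynomials of a fixed, sufficiently large degree.

For one real observation there is a gap. The cost can blow up only at finitely many observed values and at infinity. At distance δ to one side of such a value, it is either Θ(1) or Θ(log log(1/δ)). The second rate is attained by a single looping program without roots, and it cannot be improved by allowing a small constant error in total variation.

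**Keywords** probabilistic programs, disintegration, exact sampling, algebraic complexity, entropy

## 1. Introduction

A probabilistic programmer who has computed a posterior usually wants to draw samples from it. The disintegrator of Shan and Ramsey (2017) computes the posterior exactly, as a term $M$ of core Hakaru with a free variable $t$ for the observed value. This term can be run as a sampler, but as they point out, it may waste much of its work on rejected samples. The waste depends on $t$ and can grow without bound.

Some of the waste can be removed by rewriting the term. This paper asks how much cannot: *as a function of the observed value, how many operations does the best exact sampler need?*

For discrete distributions and coin flips, Knuth and Yao (1976) showed that the answer is the entropy. A continuous sample contains infinitely many random bits, and so does one uniform draw, so we need a different quantity. We show that an algebraic sampler pays for the bits that fix *orders of magnitude*.

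Our results apply to any core Hakaru term with real parameters $t$ and a tuple of real results, at each $t$ where its mass is finite and nonzero. Constant factors depend on the term and on two degree bounds, but not on $t$.

- Among computation trees that may use any real constants and take roots of a fixed, large enough degree, the optimal expected cost is of the order of one plus the *exponent entropy* of the distribution (Theorem 1).
- With one parameter, only two growth rates occur: constant and doubly logarithmic (Theorem 2). For terms with no hidden variables, the second occurs exactly when the asymptotic size of the evidence contains a logarithm.
- One finite program with loops and no roots samples exactly at every $t$, in expected time doubly logarithmic in a semialgebraic function of $t$ (Theorem 3).

## 2. The Idea, by Example

### 2.1 Two Observations of the Unit Square

Let $(x,y)$ be uniform on the unit square. Shan and Ramsey observe the slope $y/x$ and obtain this posterior:

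```
do { x ← uniform 0 1; observe 0 ≤ t·x ≤ 1; factor x; return (x, t·x) }
```

Its total mass $Z(t)$, the *evidence*, is $1/(2t^2)$ for $t\ge1$. Run by rejection, the term needs $2t^2$ trials on average. That cost is avoidable, because we can let $x$ be the larger of two uniform draws, divided by $t$.

Now observe the product $x\cdot y$. For $0<t<1$, the posterior simplifies to

```
do { x ← uniform 0 1; observe t ≤ x; factor 1/x; return (x, t/x) }
```

The evidence is $\ln(1/t)$. If we accept $x\ge t$ with probability $t/x$, we need $1/(t\ln(1/t))$ trials on average.

### 2.2 Paying for Exponents

Under the product posterior, $\ln x$ is uniform between $\ln t$ and $0$. For small $t$, the binary exponent of $x$ is therefore spread almost evenly over $\log_2(1/t)$ values.

A better sampler chooses that exponent first. Find the least $n$ with $2^{2^n}\ge1/t$. Choose an $n$-bit integer $j$, computing $2^{-j}$ by squaring and halving as the bits arrive. Draw $x$ uniformly between $2^{-j-1}$ and $2^{-j}$, and if $x\ge t$, accept it with probability $2^{-j-1}/x$. The expected cost is $O(\log\log(1/t))$ as $t\to0$.

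No algebraic sampler is asymptotically faster. After $N$ steps, its result is a root of a polynomial of degree $2^{O(N)}$, whose coefficients are polynomials in the uniform draws. Each coefficient usually lies within $2^{O(N)}$ orders of magnitude of its maximum. The size of a root is essentially determined by the sizes of two coefficients. So the exponent of the result carries only $O(N)$ bits.

### 2.3 From Example to Theorem

The expensive exponent need not belong to a coordinate. If the program draws an independent uniform $z$ and returns $(z,\,z^2+x)$, the exponent is that of the polynomial $X_2-X_1^2$ in the result $X$. We therefore consider all polynomials of bounded degree. The work lies in showing that their exponents account for the whole cost.

## 3. Foundations

We write $\log$ for the logarithm to base 2. We write $f\lesssim g$ when $f\le Cg$ for a constant $C$, and $f\asymp g$ when also $g\lesssim f$. Constants may depend on fixed terms, functions, and degree bounds, but never on $t$ or on the point or box under discussion.

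### 3.1 Semialgebraic Sets and Functions

A set is *semialgebraic* if it is a Boolean combination of finitely many polynomial inequalities. A function is semialgebraic if its graph is. "Piecewise" always refers to a finite semialgebraic partition.

**(F1) Basic structure** (Bochnak, Coste, and Roy 1998). Sets that are first-order definable over the real field are semialgebraic, so membership can be tested by a bounded number of arithmetic operations and comparisons. Every semialgebraic set splits into finitely many $C^1$ cylindrical cells. A semialgebraic function $f(a)$ is piecewise the $i$th real root of a polynomial $\sum_j r_j(a)z^j$, where the $r_j$ are polynomials and the leading one has no zero on the piece. In one variable, $f$ is continuous outside a finite set. As $\delta\downarrow0$, either $f(\delta)$ eventually vanishes or $|f(\delta)|\asymp\delta^a$ for a rational $a$.

**(F2) Preparation** (Lion and Rolin 1997; van den Dries and Speissegger 2002). Given finitely many semialgebraic functions $f_j(a,u)$ with $u\in\mathbb R$, there is a finite semialgebraic partition on each piece of which
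$$|f_j(a,u)|\asymp c_j(a)\,|u-\theta(a)|^{r_j},\qquad u\ne\theta(a).$$
Here the $r_j$ are rational, $c_j\ge0$ and $\theta$ are semialgebraic, and $\theta$ is common to all $j$.

**(F3) Boundaries** (Yomdin and Comte 2004, Chapter 5). In a semialgebraic family of subsets of $[0,1]^n$, the boundary of each member meets $O(N^{n-1})$ of the closed grid cubes of side $1/N$. The constant depends only on the family.

### 3.2 Polynomials

**(F4) Degrees** (Heintz 1983). Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. The solution set of a polynomial system has degree at most the product of the degrees of the equations. Taking the closure of a linear image does not increase degree. A proper algebraic subset of degree $K$ is contained in the zero set of a nonzero polynomial of degree at most $K$.

**(F5) Small values** (Brudnyi and Ganzburg 1973). Let $r\ne0$ be a real polynomial of degree at most $K\ge1$, and let $\|r\|$ be the maximum of $|r|$ on $[0,1]^n$. The subset of the cube where $|r|\le2^{-\lambda}\|r\|$ has volume at most $4n\,2^{-\lambda/K}$. Integrating over $\lambda$ shows that for every $\Omega\subseteq[0,1]^n$ of positive volume,
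$$\frac1{\operatorname{vol}\Omega}\int_\Omega\log\frac{\|r\|}{|r|}\ \le\ K\Bigl(\log\frac{4n}{\operatorname{vol}\Omega}+2\Bigr).\tag{1}$$

**(F6) Approximating roots** (Renegar 1987). Fix a degree. Given a monic polynomial of that degree whose zeros have modulus at most $R$, and given $0<\varepsilon\le R/4$, an algorithm approximates every zero within $\varepsilon$ using $O(\log\log(R/\varepsilon))$ arithmetic operations and comparisons.

### 3.3 Entropy

We write $H$ for Shannon entropy. Besides subadditivity and concavity, we use three facts. An integer variable $Y$ has $H(Y)\le\log(1+\mathbb E|Y|)+O(1)$. A prefix-free binary code has expected length at least the entropy. And a countable distribution of entropy $H$ can be generated by a possibly infinite tree of fair coin flips, using at most $H+2$ flips on average (Knuth and Yao 1976).

## 4. Terms, Samplers, and Cost

### 4.1 What Terms Denote

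Core Hakaru (Shan and Ramsey 2017, Section 4) has types built from $1$ and $\mathbb R$ by products, sums, and the measure constructor $\mathbb M$. Its real operations are literals, addition, negation, multiplication, reciprocal, and comparison. Its measure terms use `return`, bind, `uniform`, `lebesgue`, the zero measure `fail`, the sum `mplus`, the weighting `factor`, and pattern guards such as `observe`. We complete its semantics by setting $0^{-1}=0$ and treating negative factors as zero.

Fix a term $M:\mathbb M\,\mathbb R^n$, where $n\ge1$, with free real variables $t=(t_1,\dots,t_k)$. It denotes a measure $M_t$ of total mass $Z(t)$. Put
$$T=\{t:0<Z(t)<\infty\},\qquad \mu_t=M_t/Z(t)\quad(t\in T).$$
Subterms may have any type, including nested measure types.

**Lemma 1.** *There are $d$ and piecewise rational maps $w\ge0$ and $g$ such that, for all measurable $f\ge0$,*
$$\int f\,dM_t=\int_{\mathbb R^d}w(t,u)\,f(g(t,u))\,du.$$

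*Proof.* For each type $\alpha$ we define the *good* maps $\mathbb R^m\to\alpha$. At $\mathbb R$ they are the piecewise rational maps. At $1$ every map is good, and at products goodness is componentwise. At sums, a good map is `inl` of a good map on a semialgebraic set and `inr` of a good map elsewhere. At $\mathbb M\,\alpha$, a good map sends $a$ to the integrator $f\mapsto\int w(a,u)f(g(a,u))\,du$, with $w\ge0$ and $g$ good.

By induction on types, good maps exist and are closed under adding unused arguments and under definition by semialgebraic cases. To define a measure by cases, first equalize the numbers of integration variables by adding unused variables that range over $[0,1]$.

Now induct on terms: if the free variables are good maps, so is the term. A bind multiplies weights and concatenates integration variables, by Tonelli's theorem. A `factor` multiplies the weight. A guard is a definition by cases. An `mplus` takes cases on a new variable ranging over $[0,2]$. The other forms are immediate. ∎

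Next we separate the randomness that shows in the result from the randomness that does not.

**Lemma 2.** *The integral $\int f\,dM_t$ is a finite sum of integrals*
$$\iint w(t,y,h)\,f(\sigma(t,y))\,dh\,dy,\tag{2}$$
*where $w\ge0$ and $\sigma$ are semialgebraic and independent of $f$. In each summand, $y$ is a fixed subtuple of the coordinates of $\sigma(t,y)$ wherever $w>0$.*

*Proof.* Take $w_0$ and $g$ from Lemma 1. Decompose
$$\{(t,x,u):x=g(t,u),\ w_0(t,u)>0\}$$
into $C^1$ cylindrical cells, with the variables in that order. The fiber of a cell over $t$ is parametrized by its free coordinates, which range over an open set. Let $y$ be the free coordinates among $x$, and $h$ those among $u$. Because the cell is cylindrical, $x$ is a function $\sigma(t,y)$.

The fibers project injectively to $u$-space, and their images partition $\{w_0(t,\cdot)>0\}$. A fiber with fewer than $d$ free coordinates has a null image. On each remaining fiber, change variables from $u$ to $(y,h)$. The new weight is $w_0\,|\det\partial u/\partial(y,h)|$. ∎

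We call $y$ *visible* and $h$ *hidden*. We say that $M$ *has no hidden variables* if it has some representation as in Lemma 2 with every $h$ empty. Both posteriors in Section 2.1 have this property.

### 4.2 What Samplers May Do

Fix $\Delta\ge2$. A *sampler* is a possibly infinite tree that reaches a leaf with probability one. Each step either branches on a comparison of two earlier values or creates a value, which may be

- any real constant, or a fresh uniform draw from $[0,1]$;
- the sum, difference, product, or quotient of two earlier values; or
- the $i$th real root of a monic polynomial of degree at most $\Delta$ whose coefficients are earlier values.

An undefined quotient or root defaults to zero. A leaf returns $n$ earlier values. By (F1), any fixed semialgebraic function takes boundedly many steps once $\Delta$ is large enough.

Let $\operatorname{cost}_\Delta(\mu)\ge1$ be the infimum of the expected number of steps over all samplers whose result has law $\mu$. A sampler for $\mu_t$ may depend on $t$ in any way, so a lower bound on this cost allows unlimited precomputation.

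Define $\operatorname{ex}z=\lfloor\log|z|\rfloor$, with $\operatorname{ex}0=-\infty$. For $D\ge1$, the *exponent entropy* of $\mu$ is
$$E_D(\mu)=\sup_{\deg P\le D}H\bigl(\operatorname{ex}P(X)\bigr),\qquad X\sim\mu,$$
where $P$ ranges over real polynomials.

## 5. Determining the Cost

### 5.1 Every Sampler Pays for Exponents

The lower bound holds for all distributions, whether or not a term denotes them.

**Lemma 3.** *There is an absolute constant $C$ such that every probability measure $\mu$ on $\mathbb R^n$ satisfies*
$$E_D(\mu)\le C\bigl(\operatorname{cost}_\Delta(\mu)\log\Delta+\log D\bigr).$$

*Proof.* Take a sampler of finite expected cost $c$ and a polynomial $P$ of degree at most $D$. Put $Y=P(X)$. The *path* of a run records the outcome of each comparison and whether each quotient or root defaulted. Paths form a prefix-free code with at most one bit per step, so $H(\text{path})\le c$.

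Fix a path of probability $p>0$ with $N$ steps, of which $N_0$ are draws. We may assume $N_0\ge1$, since otherwise $Y$ is constant on this path. Given the path, the draws $u$ are uniform on a subset of $[0,1]^{N_0}$ of volume $p$.

*An equation for $Y$.* Each created value $z$ other than a draw satisfies an equation of degree at most $\Delta$ in $z$ and earlier values. The equation is monic in $z$, except for a defined quotient, where it reads $bz=a$ with $b\ne0$. Add the equation $Y=P(X)$, and consider the complex solutions at which those divisors $b$ are nonzero.

Finitely many such solutions lie above each $u$, so their closure has dimension at most $N_0$. The closure is a union of components of the full solution set, so by (F4) its degree is at most $K=\Delta^ND$. Project to $(u,Y)$, apply (F4), and take a real or imaginary part. We obtain a nonzero real polynomial of degree at most $K$ such that
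$$\sum_i r_i(u)\,Y^i=0\tag{3}$$
on this path. Omit the $r_i$ that vanish identically. The others are almost surely nonzero.

*The size of $Y$.* Put $\xi=\sum_i\log(\|r_i\|/|r_i(u)|)$. By (1),
$$\mathbb E[\xi\mid\text{path}]\le(K+1)K\bigl(\log(4N_0/p)+2\bigr).$$
If $Y\ne0$, the two largest terms of (3), with indices $i\ne i'$, agree in absolute value within a factor $K$. Hence
$$\bigl|\log|Y|-\gamma_{ii'}\bigr|\le\xi+\log K,\qquad \gamma_{ii'}=\frac{\log\|r_{i'}\|-\log\|r_i\|}{i-i'}.$$
The numbers $\gamma_{ii'}$ depend only on the path. So we can specify $\operatorname{ex}Y$ by saying that $Y=0$, or by giving $(i,i')$ and an integer of absolute value at most $\xi+\log K+1$. The entropy of $\operatorname{ex}Y$ on this path is therefore
$$O\bigl(\log K+\log(1/p)\bigr)=O\bigl(N\log\Delta+\log D+\log(1/p)\bigr).$$
Average over paths and add $H(\text{path})$. Both $N$ and $\log(1/p)$ have mean at most $c$. ∎

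Semialgebraic functions of the sample reveal no more than polynomials do, up to constants.

**Lemma 4.** *For each semialgebraic function $f(t,x)$ there is a $D$ such that $H(\operatorname{ex}f(t,X))\lesssim1+E_D(\nu)$, uniformly in $t$ and in the law $\nu$ of $X$.*

*Proof.* By (F1), $f$ is piecewise a root of $\sum_i r_i(t,x)z^i$. If $f\ne0$, comparing the two largest terms shows that $\operatorname{ex}f$ is within $O(1)$ of some $(\operatorname{ex}r_{i'}-\operatorname{ex}r_i)/(i-i')$. So the exponents of the finitely many coefficients, taken over all pieces, leave $O(1)$ possibilities for $\operatorname{ex}f$. Apply subadditivity. ∎

### 5.2 Cutting a Term into Charts

For the upper bound we find coordinates in which the weight is easy to bound once the exponents are known.

Let $w(t,u)\ge0$ be semialgebraic, with $u\in\mathbb R^d$. A *chart* consists of a semialgebraic set $C\subseteq\{w>0\}$, a set $J\subseteq\{1,\dots,d\}$, semialgebraic functions $A(t)\ge0$ and $B_l(t)\ge2$ for $l\in J$, and a triangular substitution
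$$u_l=\theta_l(t,u_{<l})+\beta_l(t,u_{<l})\,v_l^{\kappa_l},\qquad v\in(0,1)^d.\tag{4}$$
Here $\theta_l$ and $\beta_l$ are semialgebraic, $\beta_l$ is nowhere zero, and $\kappa_l$ is a nonzero integer. The image of (4) must contain the fiber $C_t$.

Substituting one variable at a time turns the measure $1_Cw\,du$ into $\rho(t,v)\,dv$, with $\rho$ semialgebraic. We write $V=\prod_{l\notin J}v_l$. The coordinates in $J$ will behave like $x$ in the product posterior.

**Lemma 5.** *Suppose $\int w(t,u)\,du<\infty$ for $t\in T$, and fix an integer $q\ge1$. There are finitely many charts whose fibers $C_t$ partition $\{w(t,\cdot)>0\}$ up to a null set for each $t\in T$, and which satisfy, for such $t$:*

- *(a) $\rho(t,v)\prod_l v_l\lesssim A(t)\,V^q$.*
- *(b) Where $\rho>0$, $\log(1/v_l)\lesssim\log B_l(t)+\log(1/V)$ for $l\in J$.*
- *(c) $\int_{C_t}w\,du\gtrsim A(t)\prod_{l\in J}\log B_l(t)$.*

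*Proof.* We strengthen the statement for induction on $d$. Given also finitely many semialgebraic functions $G_j(t,u)\ge2$, we equip each chart with semialgebraic functions $G_j^*(t)\ge2$ such that
$$\log G_j\lesssim\log G_j^*+\log(1/V)\quad\text{on }C,\tag{5}$$
$$\int_{C_t}w\prod_j\log G_j\,du\ \gtrsim\ A\prod_{l\in J}\log B_l\prod_j\log G_j^*.\tag{6}$$
With no $G_j$, inequality (6) is (c). For $d=0$, take $C=\{w>0\}$, $A=w$, and $G_j^*=G_j$.

For $d>0$, write $a=(t,u_{<d})$. Apply (F2) to $w$ and the $G_j$, and refine $\{w>0\}$ into cylindrical cells on which $u_d-\theta$ has constant sign. Cells that are graphs over $a$ are null, and we discard them. Each other cell is a band
$$a\in S,\qquad \alpha(a)<z<\omega(a),\qquad z=\pm(u_d-\theta(a)),$$
with $0\le\alpha<\omega\le\infty$, on which $w\asymp c(a)z^r$ and $G_j\asymp c_j(a)z^{r_j}$. Subdivide $S$ so that each of the conditions $\alpha=0$, $\omega=\infty$, and $\omega\le2\alpha$ holds everywhere or nowhere.

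If $\alpha=0$ and $r\le-1$, or if $\omega=\infty$ and $r\ge-1$, the integral over $z$ diverges at every $a\in S$. Then $S_t$ is null for $t\in T$, and we discard the band. For the other bands we choose a substitution, an interval $I$, and a new weight $w'(a)$:

| Case | $z$ | $I$ | $w'$ |
|---|---|---|---|
| $\omega\le2\alpha$ | $\alpha+(\omega-\alpha)v_d^q$ | $(\alpha,\omega)$ | $c\,\alpha^r(\omega-\alpha)$ |
| $\omega>2\alpha,\ r>-1$ | $\omega v_d^\kappa$ | $(\omega/2,\omega)$ | $c\,\omega^{r+1}$ |
| $\omega>2\alpha,\ r<-1$ | $\alpha v_d^\kappa$ | $(\alpha,2\alpha)$ | $c\,\alpha^{r+1}$ |
| $\omega>2\alpha,\ r=-1$ | $\omega v_d$ | $(\alpha,\omega)$ | $c$ |

Here $\kappa$ is an integer with $\kappa(r+1)\ge q$. Let $G_j'(a)$ be the supremum of $G_j$ over $I$, which is finite and semialgebraic.

In the first three cases, $G_j\asymp G_j'$ on $I$, and $\int_Iw\,dz\asymp w'$. Direct substitution gives
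$$w\,\Bigl|\frac{dz}{dv_d}\Bigr|\,v_d\lesssim w'v_d^q,\qquad \log G_j\lesssim\log G_j'+\log\frac1{v_d},\qquad \int w\prod_j\log G_j\,dz\gtrsim w'\prod_j\log G_j'.\tag{7}$$

In the fourth case, we put $d$ into $J$ and set $G_0'=\omega/\alpha$. On the band, $1/v_d\le G_0'$, and
$$w\,\Bigl|\frac{dz}{dv_d}\Bigr|\,v_d\lesssim w',\qquad G_j\le G_j',\qquad \int w\prod_j\log G_j\,dz\gtrsim w'\log G_0'\prod_j\log G_j'.\tag{8}$$
For the last inequality, note that $\log G_j\ge1$ differs by $O(1)$ from an affine function of $\log z$. It is thus comparable to a positive affine function of $\log z$. On the middle half of $(\log\alpha,\log\omega)$, such a function is at least a quarter of its supremum. Integrate over that half, using $w\,dz\asymp c\,d(\log z)$.

In every case $w'\lesssim\int w\,dz$, so $1_Sw'$ is integrable for $t\in T$. Apply the induction hypothesis to $1_Sw'$ and the functions $G_j'$, including $G_0'$ if present, extended by $2$ outside $S$. For each resulting chart, take the part of the band above it and append the substitution for $u_d$, with $\theta_d=0$ and $\beta_d=1$ outside $S$. In the fourth case set $B_d=(G_0')^*$.

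Combined with the induction hypothesis, the three inequalities of (7) or (8) give (a), (5), and (6) respectively. Property (b) is inherited for $l<d$. For $l=d$ it follows from $1/v_d\le G_0'$ and from (5) for $G_0'$. ∎

**Dyadic boxes** Take $q=d+1$. For $j\in\mathbb N^d$, put
$$Q_j=\prod_l\,(2^{-j_l-1},2^{-j_l}],\qquad s=\sum_{l\notin J}j_l,\qquad L_l=\log B_l(t).$$
By (b), for a suitable constant $c_0$, the density $\rho$ vanishes on $Q_j$ unless $j$ is *admissible*, meaning that
$$j_l<c_0L_l(1+s)\quad\text{for all }l\in J.\tag{9}$$
By (a), after enlarging $c_0$,
$$\rho\cdot\operatorname{vol}Q_j\le b_j:=c_0A\,2^{-(d+1)s}\quad\text{on }Q_j.\tag{10}$$
Each choice of the coordinates outside $J$ has $O\bigl((1+s)^d\prod_{l\in J}L_l\bigr)$ admissible completions. Summing (10) and using (c), we find that the mass of the chart satisfies
$$\int_{C_t}w\,du\ \asymp\sum_{j\text{ admissible}}b_j\ \asymp\ A\prod_{l\in J}L_l.\tag{11}$$

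### 5.3 A Sampler That Pays Only for Exponents

Apply Lemma 5 to each summand (2), listing its $e$ visible variables first. Index all the resulting charts by $i$, and let $Z_i(t)$ be their masses, so that $Z=\sum_iZ_i$. We omit the index $i$ from the other data of a chart.

Because (4) is triangular, the returned value depends only on $t$, $i$, and $v_{\le e}$. Conversely, the returned value contains the visible variables. So there are semialgebraic functions $f_{il}$ such that, in chart $i$,
$$1/v_l=f_{il}(t,X),\qquad j_l=\operatorname{ex}f_{il}(t,X)\qquad(l\le e).\tag{12}$$

Fix $t\in T$. Choose $i$ with probability $Z_i/Z$, choose $v$ with density $\rho/Z_i$, and let $Q_j$ be the box containing $v$. The returned value $X$ has law $\mu_t$. Define
$$\mathcal H(t)=H(i,j_{\le e}),\qquad \Lambda_i(t)=\prod_{l\in J,\ l\le e}L_l.$$

**Lemma 6.** *Given $i$, every value of $j_{\le e}$ has probability $O(1/\Lambda_i)$. Moreover,*
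$$\mathcal H(t)=\sum_i\frac{Z_i}{Z}\log\Lambda_i+O(1).$$

*Proof.* By (10) and (11), an admissible $j$ has conditional probability $O\bigl(2^{-(d+1)s}/\prod_{l\in J}L_l\bigr)$. Summing over the hidden coordinates subject to (9) proves the first claim. So the conditional entropy is at least $\log\Lambda_i-O(1)$.

The same estimate gives $\mathbb E[s\mid i]\lesssim1$, and then (9) gives $\mathbb E[j_l\mid i]\lesssim L_l$ for $l\in J$. So the conditional entropy is at most $\log\Lambda_i+O(1)$. Finally, $H(i)=O(1)$. ∎

Rejection sampling from the boxes $Q_j$ would make us generate the hidden exponents too. To avoid paying for them, we write $\mu_t$ as a mixture whose components need no rejection.

**Lemma 7.** *For all sufficiently large $\Delta$, we have $\operatorname{cost}_\Delta(\mu_t)\lesssim1+\mathcal H(t)$ on $T$.*

*Proof.* After choosing $i$ and $v$, choose a height uniformly between $0$ and $\rho(t,v)\operatorname{vol}Q_j/b_j\le1$. Rescale $Q_j$ to the unit cube. Then $v$ and the height form a point in the region $R_{ij}\subseteq[0,1]^{d+1}$ under the rescaled density. The probability of choosing $i$, $j$, and a point of $U\subseteq R_{ij}$ is $b_j\operatorname{vol}U/Z$.

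Let $\ell$ be the least level at which the dyadic cube of side $2^{-\ell}$ containing the point lies inside $R_{ij}$. The sets $R_{ij}$ belong to finitely many semialgebraic families, with parameters $t$, $b_j$, and the numbers $2^{-j_l}$. So (F3) and (11) give, for every integer $\lambda\ge0$,
$$\Pr(\ell>\lambda)\lesssim2^{-\lambda}\sum_i\sum_{j\text{ admissible}}b_j/Z\lesssim2^{-\lambda}.$$
Thus $\mathbb E\ell$ and $H(\ell)$ are bounded. Given $i$, $j$, and this maximal cube, the point is uniform in the cube.

Define the *label* to consist of $i$, $j_{\le e}$, $\ell$, and the projection of the cube to the $e$ visible coordinates. Given the label, $v_{\le e}$ is uniform on a box that the label determines. At level $\ell$ there are $2^{e\ell}$ possible projections, so
$$H(\text{label})\le\mathcal H(t)+H(\ell)+O(\mathbb E\ell)=\mathcal H(t)+O(1).$$

The sampler generates the label by a Knuth–Yao tree, at $O(1)$ steps per flip. It then loads $t$ and the corners of the box as constants, draws $v_{\le e}$, and evaluates the fixed semialgebraic map that gives $X$. This last stage takes $O(1)$ steps. ∎

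The two bounds now match.

**Theorem 1 (Cost).** *Let $M:\mathbb M\,\mathbb R^n$ be a core Hakaru term with free real variables $t$. For all sufficiently large $D$ and $\Delta$, and for all $t$ with $0<Z(t)<\infty$,*
$$\operatorname{cost}_\Delta(\mu_t)\ \asymp\ 1+E_D(\mu_t)\ \asymp\ 1+\sum_i\frac{Z_i(t)}{Z(t)}\log\Lambda_i(t).$$
*The constants depend on $M$, its charts, $D$, and $\Delta$, but not on $t$.*

*Proof.* By (12), the pair $(i,j_{\le e})$ is determined by $i$ and the exponents of the finitely many values $f_{i'l}(t,X)$. So Lemmas 7, 4, and 3 give
$$\operatorname{cost}_\Delta(\mu_t)\lesssim1+\mathcal H(t)\lesssim1+E_D(\mu_t)\lesssim\operatorname{cost}_\Delta(\mu_t).$$
Lemma 6 supplies the last formula. ∎

### 5.4 One Real Observation

Suppose $k=1$. An *approach* lets $t\in T$ tend to a point $t_0$ from one side, or to one of $\pm\infty$. We put $\delta=|t-t_0|$ or $\delta=1/|t|$ accordingly.

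**Theorem 2 (Gap).** *Let $M:\mathbb M\,\mathbb R^n$ have one free real variable, and fix a sufficiently large $\Delta$. There is a finite set $\Sigma$ such that $\operatorname{cost}_\Delta(\mu_t)$ is bounded for $t\in T$ in any compact set disjoint from $\Sigma$. Along each approach, for small $\delta$:*

1. *The cost is either bounded or $\asymp\log\log(1/\delta)$.*
2. *The evidence satisfies $Z(t)\asymp\delta^a\log^m(1/\delta)$ for some $a\in\mathbb Q$ and integer $m\ge0$. If $m=0$, the cost is bounded. If $M$ has no hidden variables, the converse holds too.*
3. *If the cost is unbounded, there is $\gamma>0$ such that every law $\nu$ within total variation distance $\gamma$ of $\mu_t$ has $\operatorname{cost}_\Delta(\nu)\gtrsim\log\log(1/\delta)$. If $M$ has no hidden variables, any fixed $\gamma<1$ will do.*

*Proof.* Let $\Sigma$ contain the discontinuities of all the $B_l$. On a compact set avoiding $\Sigma$, every $\Lambda_i$ is bounded, and Theorem 1 applies.

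Along an approach, put $L=\log(1/\delta)$. By (F1), each $A$ eventually vanishes or is comparable to a power of $\delta$, and each $L_l$ is comparable to $1$ or to $L$. By (11), the charts of nonzero mass therefore satisfy
$$Z_i\asymp\delta^{a_i}L^{m_i},\qquad \Lambda_i\asymp L^{n_i},\qquad 0\le n_i\le m_i.$$
Let $a$ be the least $a_i$, and let $m$ be the largest $m_i$ among charts with $a_i=a$. Then $Z\asymp\delta^aL^m$.

Call a chart *dominant* if $(a_i,m_i)=(a,m)$. Dominant charts have $Z_i/Z\asymp1$. The others have $Z_i/Z\lesssim1/L$, so they contribute $O((\log L)/L)$ to the sum in Theorem 1. Hence the cost is $\asymp\log L$ if some dominant chart has $n_i\ge1$, and it is bounded otherwise. If $M$ has no hidden variables, we build the charts from a representation without them, and then $n_i=m_i$. This proves parts 1 and 2.

For part 3, let $\mu'\le\mu_t$ be the part contributed by dominant charts with $n_i\ge1$. Its mass is bounded away from zero, and it tends to $1$ when there are no hidden variables. Take any $\gamma>0$ below the lower limit of this mass.

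Let $\Phi(x)$ list the exponents of all the $f_{il}(t,x)$. By Lemma 6, each value of $\Phi$ has $\mu'$-mass $O(1/L)$. The common part of $\nu$ and $\mu'$ has mass $p\ge\mu'(\mathbb R^n)-\gamma\gtrsim1$. By concavity, the entropy of $\Phi$ under $\nu$ is at least $p\log(pL)-O(1)$. Lemmas 4 and 3 bound that entropy by $O(\operatorname{cost}_\Delta(\nu))$. ∎

### 5.5 One Program for Every Observed Value

The trees of Lemma 7 depend on $t$ and use roots. We now dispense with both features. A *program* has finite control, loops, and finitely many real constants. It reads $t$ and uses only uniform draws, arithmetic, and comparisons.

We need to approximate semialgebraic functions. Let $\phi(a)$ and $\tau(a)>0$ be semialgebraic, and let $0<\eta\le1$. A program can find $\phi(a)$ to within $\eta\tau(a)$ in
$$O\bigl(\log\log(F(a)/\eta)\bigr)\tag{13}$$
steps, for some semialgebraic $F\ge4$. It first squares $1/2$ repeatedly until it obtains $\tau'\le\tau(a)$. By (F1), $\phi(a)$ is a root of a monic polynomial with piecewise rational coefficients. The program applies (F6) with $\varepsilon=\eta\tau'$, taking $R$ to be $4$ plus the sum of the absolute values of the coefficients. It then selects an approximation whose real part is within $\varepsilon$ of $\phi(a)$. All the tests are semialgebraic, so each costs $O(1)$ steps. We can take $F=R\max(2,\tau^{-2})$.

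**Preparation** Take $w$ and $g$ from Lemma 1, and apply Lemma 5 directly to $w$. Ignore charts with $A(t)=0$, which have no mass. For each other chart, the program computes $\hat A$ within a factor $2$ of $A(t)$. For $l\in J$, it finds the least $n_l\ge0$ with $2^{2^{n_l}}\ge B_l(t)$. It sets $W=\hat A\prod_{l\in J}2^{n_l}$. By (11), the sum $\sum W$ over charts is $\asymp Z$.

**A trial** Fix an integer $c_1\ge0$ with $2^{c_1}\ge c_0$, and a large constant $c_2$. The program repeats these steps until it accepts.

1. Choose a chart with probability $W/\sum W$.
2. For $l\notin J$, draw $j_l$ with probability $2^{-j_l-1}$, and let $s$ be their sum. For $l\in J$, draw $j_l$ as a string of $n_l+s+c_1$ fair bits. Compute each $2^{-j_l}$ by squaring and halving, and compute the probability $p_j$ of the chosen $j$.
3. For $l=1,\dots,d$, let $I_l$ be the interval of values $u_l$ that (4) gives for $v_l\in(2^{-j_l-1},2^{-j_l}]$. Compute an interval $I_l'\supseteq I_l$ at most twice as long. Draw $u_l$ uniformly from $I_l'$, and reject unless $u_l\in I_l$.
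4. Accept and return $g(t,u)$ with probability
$$\frac{1_C(t,u)\,w(t,u)\prod_l|I_l'|}{c_2Wp_j}.\tag{14}$$

**Theorem 3 (Uniform sampling).** *For every core Hakaru term $M:\mathbb M\,\mathbb R^n$ with free real variables $t$, there are a program without roots and a semialgebraic function $B\ge4$ with the following property. For every $t$ with $0<Z(t)<\infty$, the program samples exactly from $\mu_t$ in $O(\log\log B(t))$ expected steps.*

*Proof.* Step 2 can produce every admissible $j$, and $Wp_j\gtrsim A\,2^{-(d+1)s}\asymp b_j$. Throughout the interval for $v_l$ we have $|du_l/dv_l|\asymp2^{j_l}|I_l|$. So the numerator of (14) is $\asymp\rho\operatorname{vol}Q_j\le b_j$, and (14) is a probability if $c_2$ is large enough.

Almost every $u$ with $w>0$ belongs to exactly one chart and one box. Multiplying the probabilities in the four steps shows that a trial accepts $u$ with density $w(t,u)/(c_2\sum W)$. The result therefore has law $\mu_t$, and the expected number of trials is $c_2\sum W/Z=O(1)$.

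It remains to bound the cost of a trial. Steps 1, 2, and 4 cost $O(1+s+\sum n_l)$, and $\mathbb Es=O(1)$. For step 3, note that $|I_l|\asymp|\beta_l|2^{-\kappa_lj_l}$. Approximate $\theta_l$ and $\beta_l$ to within $c\,2^{-|\kappa_l|j_l}|\beta_l|$, for a small constant $c$. This locates the ends of $I_l$ to within $|I_l|/8$. Extending the approximate interval by a quarter of its length at each end gives $I_l'$.

Write $|j|=\sum_lj_l$. By (13), stage $l$ costs
$$O\bigl(\log(2+|j|)+\log\log F(t,v_{<l})\bigr)$$
for some semialgebraic $F\ge4$. Given the chart and $j$, the subprobability law of $v_{<l}$ on trials that reach stage $l$ is at most a constant times the uniform law on its box. So it suffices to average this cost over $Q_j$.

By (F1) and the elementary bound on the roots of a polynomial, we have piecewise $F\le(2+|t|)^{O(1)}/|r(t,v)|$, where $r$ is a polynomial with no zero on the piece. For each of these polynomials with $r(t,\cdot)\ne0$, apply (1) with $\Omega=Q_j$. Because $\|r(t,\cdot)\|$ is semialgebraic in $t$, the average of $\log F$ over $Q_j$ is $O(\log F^*(t)+|j|)$ for some semialgebraic $F^*\ge4$. By Jensen's inequality, the average of $\log\log F$ is
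$$O\bigl(\log\log F^*(t)+\log(2+|j|)\bigr).$$

Finally, $\log(2+|j|)\lesssim1+s+\sum n_l$, and $n_l\le1+\log\log B_l$. Let $B$ be the maximum of $4$, all the $B_l$, all the $F^*$, and the functions from (13) used to compute the $\hat A$. Then the preparation and each trial have expected cost $O(\log\log B(t))$. Wald's identity completes the proof. ∎

With one parameter, $B(t)\le\delta^{-O(1)}$ along each approach. So in the unbounded case of Theorem 2, this program is optimal up to a constant factor, even against trees that use roots and are built for the observed value.

## 6. Evaluation

The theorems settle the following cases without a search for samplers.

- **The slope posterior.** Its evidence is piecewise rational, so its cost is bounded.
- **The product posterior.** It has no hidden variables and its evidence is $\ln(1/t)$. Its cost is $\Theta(\log\log(1/t))$ as $t\to0$, even if we tolerate total variation error $0.99$. The lower bound covers Markov chain methods built from the steps of Section 4.2, counting initialization.
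- **The product posterior, blurred.** Return only $x+z$, where $z$ is an independent uniform draw. The evidence is unchanged. But the result has density at most $1$ on $[0,2]$, so (1) bounds its exponent entropy, and Theorem 1 bounds its cost. The converse in part 2 of Theorem 2 thus needs its hypothesis.
- **Two parameters.** Use `mplus` to combine a constant result with the product posterior at $t_2<1/4$, weighted by $t_1>0$. The second branch has probability $p=t_1\ln(1/t_2)/(1+t_1\ln(1/t_2))$. Conditioning on the branch changes entropy by at most one bit, so the cost is $\asymp1+p\log\log(1/t_2)$. Intermediate growth rates now occur.

**Limitations** We count operations on exact reals, not on bits. We have not bounded the constants in terms of the size of the term, and cell decomposition can make them very large. The upper bound in Theorem 1 concerns trees built separately for each $t$, and the program of Theorem 3 need not match it everywhere. The lower bound also depends on the operations allowed: with unit-cost real powers, one samples the product posterior by raising $t$ to a uniform power.

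## 7. Related Work

Shan and Ramsey (2017) supply the language, the posterior terms, and the observation that those terms can be poor samplers. Carette and Shan (2016) improve such terms by computer algebra. Narayanan and Shan (2020) extend disintegration to more base measures, and Saad (2026) also takes disintegration as the basis for conditioning programs. Dahlqvist, Bandukara, and Omidvari (2026) evaluate output distributions by cylindrical decomposition. These works construct distributions or simplify their descriptions, whereas we bound the cost of every algebraic sampler. Ackerman, Freer, and Roy (2011) show that conditioning can be uncomputable in a language that expresses all computable distributions.

The closest ancestor of Theorem 1 is the theorem of Knuth and Yao (1976), which also concerns possibly infinite trees. Splitting the region under a density into maximal dyadic cubes, and bounding the entropy of the cube, is an idea of Li and El Gamal (2017). We apply it inside nonlinear charts, one order of magnitude at a time. This makes the overhead uniform in $t$ and lets us discard the hidden coordinates.

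Generators with unit-cost real arithmetic, and the goal of speed uniform in a parameter, are central to Devroye (1986). Recent work gives constant worst-case time for gamma and related families, with logarithms and exponentials as primitives (Greaves 2026; Devroye 2026). We know of no earlier matching bounds for the algebraic sampling cost of all terms of a continuous probabilistic language.

Integrating by repeated preparation, as in Lemma 5, follows Comte, Lion, and Rolin (2000) and Cluckers and Miller (2011). The form $\delta^a\log^m(1/\delta)$ of the evidence is classical and also follows from their work. Degree bounds for computation trees are standard (Ben-Or 1983), and comparing the two largest terms of an equation is the Newton polygon argument. Renegar (1987) proves a matching doubly logarithmic lower bound for approximating roots. Our lower bound persists when roots are available exactly, at unit cost.

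## 8. Discussion

An exact posterior can be expensive to run for two reasons. The term may be poorly arranged, as with the slope observation. Or the distribution may spread some polynomial over many orders of magnitude, as with the product observation. For a fixed core Hakaru term and the samplers of Section 4.2, Theorem 1 says that only the second reason can force an unbounded cost.

Two questions remain open. First, we do not know the optimal cost at each $t$ when roots are forbidden. Lemma 3 and Theorem 3 bound it on both sides, and with one parameter the bounds agree whenever the exponent entropy is unbounded. Second, we do not know whether every bounded case of Theorem 2 is achieved by one finite program with roots. Our trees sum over hidden exponents in advance, and a program would have to account for those exponents without paying to generate them.
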